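\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\convdist}{\stackrel{\mathrm d}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}

\title{Almost sure convergence and limit laws of the generalized Kesten algorithm when the step counter has zero drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized Kesten algorithm the step is $\gamma(s_t)$, where the counter $s_t$ moves up or down according to the scalar product of two successive measurements. Convergence is known when the mean increment $E_0$ of the counter at the root is positive. This excludes every odd rule applied to symmetric noise.

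We find the convergence threshold for $E_0=0$, in any dimension, for $\gamma(s)\sim cs^{-\alpha}$ with $0<\alpha\le1$. It is given by the sign of an explicit constant $\mu$. If $\mu<0$, convergence to the root has probability zero. If $\mu>0$, it is almost sure exactly when the noise has a moment of order $1+1/\alpha$.

The limit law is normal for $\alpha<1$. For $\alpha=1$ the error has order $t^{-1/4}$ and the limit is a heavy-tailed mixture of normal laws.
\end{abstract}

\section{Introduction and problem statement}

The root $x^*$ of a field $\varphi:\R^n\to\R^n$ is to be estimated from noisy measurements by the recursion
\begin{align}
x_t&=x_{t-1}-\gamma(s_{t-1})y_t, && t\ge1,\label{alg1}\\
s_t&=\bigl(s_{t-1}+u(-y_t^Ty_{t-1})\bigr)^+, && t\ge2.\label{alg2}
\end{align}
Here
\begin{itemize}
\item $y_t=\varphi(x_{t-1})+\xi_t$ is the measurement and $\xi_t$ is its error;
\item $s_t$ is the step counter and $u$ is the rule that updates it;
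\item $x_0\in\R^n$ and $s_0,s_1\ge0$ are the initial data.
\end{itemize}
Let $\CC$ be the event $\{x_t\to x^*\}$, and put
\[
E_0=\E\,u(-\xi_1^T\xi_2-0),
\]
where $u(z-0)$ is the left limit of $u$ at $z$.

Kesten \cite{Ke} treated $n=1$ with $u$ an indicator, and Delyon and Juditsky \cite{DJ} treated that rule in $\R^n$. General rules were studied by Plakhov and Cruz \cite{PC1} for $n=1$ and by Cruz \cite{Cr} for all $n$. The main theorem of \cite{Cr} gives $\P(\CC)=1$ if $E_0>0$ and $\int\gamma^2<\infty$.

The simplest two-sided rules, $u=\operatorname{sign}$ and $u=\tanh$, have $E_0=0$ whenever the noise has a symmetric density. To our knowledge no convergence theorem covers this case. Our main results, Theorems \ref{T2} and \ref{T3}, give its convergence threshold and its limit laws. They do not assume symmetry.

\medskip\noindent\textbf{Assumptions B1.} The $\xi_t$ are independent copies of a vector $\xi$ with mean zero and finite covariance $S$. They are independent of the initial data. The support of $\xi$ contains a ball $\{|v|\le\Omega\}$ with $\Omega>0$.

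\medskip\noindent\textbf{Assumptions B2.} The function $\gamma:[0,\infty)\to(0,\infty)$ is nonincreasing and tends to $0$, and $\Lambda(s):=\int_0^s\gamma$ tends to $\infty$.

\medskip\noindent\textbf{Assumptions B3.} The field $\varphi$ is continuous and $\varphi(x^*)=0$. There are a $C^1$ function $V\ge0$ with $V(x^*)=0$ and constants $M,R,\beta_0>0$ such that
\begin{enumerate}
\item $V(x+v)\le V(x)+v^T\nabla V(x)+\frac M2|v|^2$ for all $x,v$;
\item $\varphi(x)^T\nabla V(x)>0$ for $x\ne x^*$;
\item $V(x-\rho\varphi(x))\le V(x)$ for all $x$ and $0<\rho\le\gamma(0)$;
\item $\varphi(x)^T\nabla V(x)\ge\frac M2\gamma(0)(|\varphi(x)|^2+\tr S)+\beta_0$ for $|x-x^*|\ge R$.
\end{enumerate}

\noindent\textbf{Assumptions B4.} The rule $u$ is bounded and nondecreasing, and $u(z)>0$ for $z>0$.

\begin{remark}
These are the hypotheses of \cite{Cr} without $E_0>0$, $\int\gamma^2<\infty$ and $\E|x_0|<\infty$. The continuity of $\varphi$ and the positivity of $u$ on $(0,\infty)$ are not listed there, but Lemmas 2, 4 and 6 of that paper use them. Our $E_0$ equals the constant of \cite{Cr}, by monotone convergence.
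\end{remark}

We first weaken the step condition in the known case. If $\int\gamma^2<\infty$, then \eqref{stepcond} below holds with $p=2$.

\begin{theorem}\label{T1}
Suppose B1--B4 hold and $E_0>0$. Then $\P(\CC)=1$ provided that, for some $p\ge2$,
\begin{equation}\label{stepcond}
\int_0^\infty \E\min\{1,\gamma(s)|\xi|\}^p\,ds<\infty .
\end{equation}
If $\gamma(s)\sim cs^{-\alpha}$ with $0<\alpha\le1$, then $\P(\CC)=1$ when $\E|\xi|^{1/\alpha}<\infty$, and $\P(\CC)=0$ otherwise.
\end{theorem}

For $E_0=0$ the answer depends on second order terms, so some regularity is needed.

\medskip\noindent\textbf{Assumptions B5.}
\begin{enumerate}
\item $\varphi$ is $C^1$ near $x^*$, and the eigenvalues of $H=\varphi'(x^*)$ have positive real parts.
\item $\gamma(s)\sim cs^{-\alpha}$ with $c>0$ and $0<\alpha\le1$. Also $\gamma$ is $C^1$ for large $s$, and $(1/\gamma)'$ has a finite limit $\ell$. Thus $\ell=0$ if $\alpha<1$, and $\ell=1/c$ if $\alpha=1$.
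\item Either $u$ has bounded continuous derivatives up to order two, or $\xi$ has a density $f$ with integrable weak derivatives up to order two.
\end{enumerate}

The next assumptions serve only for the boundary point in Theorem \ref{T2}(c).

\medskip\noindent\textbf{Assumptions B6.} We have $\gamma(s)=c/(s+s_*)$ for large $s$, $\varphi$ is $C^2$ near $x^*$, $\E|\xi|^3<\infty$, and B5.3 holds with order three in place of two.

\medskip
Let $\Sigma$ solve $H\Sigma+\Sigma H^T=S$. Define
\[
k(y,a)=\E\,u\bigl(-(a+\xi)^Ty\bigr),\quad G(a)=\E\,k(a+\xi,a),\quad b=\nabla G(0),\quad Q=\tfrac12\nabla^2G(0),
\]
and
\begin{gather}
\kappa=\tr(QH\Sigma H^T)-\E\bigl[\nabla_ak(\xi,0)^TH\xi\bigr],\qquad
\sigma^2=\E\,u(-\xi_1^T\xi_2)^2+2\,\E\,k(\xi,0)^2,\notag\\
\mu=\kappa-\tfrac12\ell\sigma^2 .\label{mu}
\end{gather}
The derivatives exist by Lemma \ref{Lreg}.

\begin{theorem}\label{T2}
Suppose B1--B5 hold.
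\begin{enumerate}
\item[(a)] Let $E_0=0$ and $\mu>0$. Then $\P(\CC)=1$ if $\E|\xi|^{1+1/\alpha}<\infty$, and $\P(\CC)=0$ otherwise.
\item[(b)] If $E_0=0$ and $\mu<0$, or if $E_0<0$, then $\P(\CC)=0$.
\item[(c)] If $E_0=0$, $\mu=0$ and B6 holds, then $\P(\CC)=0$.
\end{enumerate}
In particular, under B6 the algorithm converges almost surely to $x^*$ if and only if
\[
E_0>0,\qquad\text{or}\qquad E_0=0\ \text{ and }\ 2c\kappa>\sigma^2 .
\]
\end{theorem}

For $\alpha=1$ the moment condition in (a) is already part of B1. The case $E_0=\mu=0$ without B6 is not decided here.

For $E_0=0$, the limit law involves the variables
\begin{equation}\label{zeta}
\zeta_{t+1}=u(-\xi_{t+1}^T\xi_t)-k(\xi_t,0)+k(\xi_{t+1},0)-b^T\xi_{t+1}.
\end{equation}
Put $\sigma_*^2=\E\zeta_2^2$. It is positive by Lemma \ref{Lreg}.

\begin{theorem}\label{T3}
Suppose B1--B5 hold, and let $\mathcal N$ have law $\mathrm N(0,\Sigma)$.
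\begin{enumerate}
\item[(a)] If $E_0>0$, $\alpha<1$ and $\E|\xi|^{1/\alpha}<\infty$, then
$t^{\alpha/2}(x_t-x^*)\convdist (cE_0^{-\alpha})^{1/2}\mathcal N$.
\item[(b)] Let $E_0=0$, $\alpha<1$, $\kappa>0$ and $\E|\xi|^{1+1/\alpha}<\infty$. Put $\bar s_t=((1+\alpha)c\kappa t)^{1/(1+\alpha)}$. Then $s_t/\bar s_t\to1$ almost surely, and
$\bar s_t^{\,\alpha/2}(x_t-x^*)\convdist\sqrt c\,\mathcal N$.
\item[(c)] Let $E_0=0$, $\alpha=1$ and $2c\kappa>\sigma^2$. Then
\[
\Bigl(\frac{s_t}{\sqrt t},\ t^{1/4}(x_t-x^*)\Bigr)\convdist
\Bigl(\sigma_*\chi,\ \sqrt{\frac{c}{\sigma_*\chi}}\;\mathcal N\Bigr).
\]
Here $\chi>0$ is independent of $\mathcal N$, and $\chi^2$ has the chi-square law with $d=2+(2c\kappa-\sigma^2)/\sigma_*^2$ degrees of freedom.
\end{enumerate}
\end{theorem}

The limit of $t^{1/4}(x_t-x^*)$ in (c) is not normal, since its moment of order $2d$ is infinite. The case $E_0>0$, $\alpha=1$ is the subject of Theorem 2 of \cite{Cr}.

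\begin{remark}[Examples]
If $u$ is odd and $\xi$ is symmetric, then under B5.3 we have $E_0=0$, $k(\cdot,0)=0$, $b=0$ and $\sigma_*=\sigma$. For $u=\operatorname{sign}$ we also have $\sigma=1$.
\begin{enumerate}
\item Let $u=\operatorname{sign}$ and $\xi\sim\mathrm N(0,I)$, and put $a_n=\E|\xi_1^T\xi_2|/n$. Differentiating the density gives $\nabla_ak(y,0)=-\sqrt{2/\pi}\,y/|y|$ and $Q=-a_nI$, so $\kappa=a_n\tr(H^2\Sigma)$. For symmetric $H$, under B6, convergence holds if and only if $c\,a_n\tr H>1$. For $n=1$ this reads $c\,\varphi'(x^*)>\pi/2$. For $H=\left(\begin{smallmatrix}a&-\omega\\ \omega&a\end{smallmatrix}\right)$ we get $\kappa=(a^2-\omega^2)/(2a)$, so convergence fails for all $c$ and $\alpha$ when $|\omega|>a$.
\item Let $u=\operatorname{sign}$, $n=1$, and let $f$ be even. Then $\kappa=2f(0)H(\E|\xi|-f(0)S)$. For Student noise with $\nu>2$ degrees of freedom, $\kappa$ has the sign of $\nu-3$.
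\item Let $u(z)=\tanh(z/L)$, with $\xi$ symmetric and $H=H^T$. As $L\to\infty$, $L\kappa\to\frac12\tr(HS)>0$ and $\sigma^2=O(L^{-2})$. So for any $c$ and $\alpha$ we have $\mu>0$ once $L$ is large.
\end{enumerate}
\end{remark}

\begin{remark}[Related work]
For stochastic gradient descent with a constant step $\gamma$, the stationary mean of $-y_t^Ty_{t-1}$ is about $\frac\gamma2\tr(HS)$. This is due to Pflug for quadratic objectives and to Pesme, Dieuleveut and Flammarion in general; see \cite{PDF}. The product $\kappa\gamma$ is the analogue for a nonlinear rule.

A drift that vanishes as $s\to\infty$ leads to Lamperti's problem. The threshold, the chi-square limit and the growth of $\bar s_t$ have their models in \cite{L1,L2,MW}, and versions with a modulating chain appear in \cite{GW,LW}. We do not use those theorems. Here the modulating variable $x_t$ has an unbounded relaxation time $1/\gamma(s_t)$, and it must also be shown to stay near $x^*$.

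For a multiplicative step rule, Plakhov and Cruz \cite{PC2} proved a dichotomy according to the sign of the mean increment, excluding the balanced case. For deterministic steps, the exchange of square summability for higher noise moments is studied in \cite{NM}.
\end{remark}

\section{Proof of almost sure convergence}

As in \cite{PC1,Cr}, we show that the process returns to states with $x_t$ near $x^*$ and $s_t$ large, and that from there it may stay near $x^*$ forever. For $E_0=0$ this rests on an occupation time bound (Lemma \ref{Lcrit}) and on a corrected counter (Lemma \ref{Ldrift}). The latter is a perturbed Lyapunov function in the sense of \cite{KY}.

Take $x^*=0$. By conditioning, we may take the initial data to be deterministic. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\Delta X_t=X_{t+1}-X_t$. Put $\bar u=\sup|u|$ and
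\[
\gamma_t=\gamma(s_t),\quad\varphi_t=\varphi(x_t),\quad U_t=u(-y_t^Ty_{t-1}),\quad k_t=\E_tU_{t+1}=k(y_t,\varphi_t).
\]
The \emph{state} $(x_t,s_t,y_t)$, $t\ge1$, is a homogeneous Markov chain. Since $s_t\le s_1+t\bar u$, we always have $\sum\gamma_t=\infty$.

For small $r>0$, let $D_r$ be the set of states with $|x|\le r$ and $s\ge1/r$. On $D_r$ we have $\Delta s_t=U_{t+1}$. In an estimate stated on $D_r$, the symbol $o(1)$ denotes a quantity bounded by a deterministic number that tends to $0$ with $r$. Constants $C$ may change from line to line. We shall often use the following consequence of \eqref{alg1}: for fixed values of the future noise,
\begin{equation}\label{freeze}
y_{t+j}\to\xi_{t+j}\quad(j=1,2,3)\qquad\text{as }(x_t,1/s_t)\to0,\text{ uniformly in }y_t .
\end{equation}

For $|x|\ge R$, B3.4 gives $|\varphi||\nabla V|\ge(2M\gamma(0)\beta_0)^{1/2}|\varphi|$. Taking $v=-\nabla V/M$ in B3.1 gives $V\ge|\nabla V|^2/(2M)$. Together with B3.2, these show that
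\begin{equation}\label{inf}
\inf_{|x|\ge\epsilon}|\nabla V(x)|>0,\qquad\inf_{|x|\ge\epsilon}V(x)>0\qquad(\epsilon>0).
\end{equation}

\begin{lemma}\label{Lret}
For all $\epsilon,\eta>0$, almost surely $|x_t|<\epsilon$ and $s_t>\eta$ for infinitely many $t$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon<R$ and that $|\varphi(x)|\le\Omega/2$ for $|x|\le\epsilon$. Call $\{|x|<\epsilon,\ s>\eta\}$ the target. By B3.1,
\[
\E_t\Delta V(x_t)\le-\gamma_t\bigl[\varphi_t^T\nabla V(x_t)-\tfrac M2\gamma_t(|\varphi_t|^2+\tr S)\bigr].
\]
For large $m\ge\eta$, the bracket is at least some $\beta>0$ whenever $|x_t|\ge R$, and also whenever $|x_t|\ge\epsilon$ and $s_t>m$. While the process stays in this region, $V(x_t)+\beta\sum_{i<t}\gamma_i$ is a nonnegative supermartingale. As $\sum\gamma_i=\infty$, the process leaves the region infinitely often. At each such time it is in the target or in $\mathcal K=\{|x|\le R,\ s\le m\}$. By L\'evy's zero-one law, it suffices to bound below, uniformly on $\mathcal K$, the probability of reaching the target.

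By B1 and compactness, $\inf_{|v|\le\Omega}\P(|\xi-v|<\delta)>0$ for every $\delta>0$. So for a bounded number of steps we may require the noise to be within a fixed distance of predictable points of this ball. Let $g=\inf_{|x|\ge\epsilon/4}|\nabla V|$. Choose $0<\theta\le\Omega/2$ with $\gamma(0)\theta\le\min\{\epsilon/8,\,g/(8M)\}$.

\emph{First stage.} While $|x_t|\ge\epsilon/2$, put $z=x_t-\gamma_t\varphi_t$. If $|z|<\epsilon/4$, require $|\xi_{t+1}|<\theta/2$; then $|x_{t+1}|<\epsilon/2$. Otherwise require $\xi_{t+1}$ to be within $\theta/2$ of $\theta\nabla V(z)/|\nabla V(z)|$. Then B3.1 and B3.3 give
\[
V(x_{t+1})\le V(z)-\gamma_t\theta g/2+2M\gamma_t^2\theta^2\le V(x_t)-\gamma_t\theta g/4 .
\]
The $j$th step is at least $\gamma(m+j\bar u)$, and $V$ is bounded on $\mathcal K$. So this stage ends after a bounded number of steps.

\emph{Second stage.} Now $|x_t|<\epsilon/2$. Fix a unit vector $e$ and an integer $N$ with $(N-1)u(\theta^2/4)>\eta$. Require
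\[
|y_{t+j}-(-1)^j\theta e|<\theta/(4N),\qquad 1\le j\le N.
\]
Then $U_{t+j}\ge u(\theta^2/4)>0$ for $j\ge2$, so $\gamma_{t+1}\ge\gamma_{t+2}\ge\cdots$ during the stage. The bound for alternating sums gives $|x_{t+j}-x_t|\le3\gamma(0)\theta<\epsilon/2$. Hence, by induction, the points $(-1)^j\theta e-\varphi_{t+j-1}$ prescribed for the noise have norm at most $\Omega$. At time $t+N$ the process is in the target.
\end{proof}

Fix $p\ge2$. Put $K=\max_{|x|\le1}V(x)$ and
\[
q(s)=\E\min\{1,\gamma(s)|\xi|\}^p,\qquad\psi_\epsilon(x)=\min\{(V(x)-\epsilon)^+,K\}^p .
\]
The function $q$ is nonincreasing, and $q(s)\ge q(0)(\gamma(s)/\gamma(0))^p$. Ignoring a neighbourhood of the root, as $\psi_\epsilon$ does, is akin to the projection device of \cite{NM}.

\begin{lemma}\label{Lpsi}
If $\epsilon>0$ and $|x_t|\le1$, then $\E_t\Delta\psi_\epsilon(x_t)\le C_\epsilon q(s_t)$.
\end{lemma}

\begin{proof}
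Put $a=(V(x_t)-\epsilon)^+$, $B=\{\gamma_t|\xi_{t+1}|\le1\}$ and
\[
D=-\gamma_ty_{t+1}^T\nabla V(x_t)+\tfrac M2\gamma_t^2|y_{t+1}|^2 .
\]
Then $\psi_\epsilon(x_t)=a^p$ and, with $a^0=1$,
\[
\psi_\epsilon(x_{t+1})\le|a+D|^p\le a^p+pa^{p-1}D+C(a^{p-2}D^2+|D|^p).
\]
On $B$ we have $|D|\le C\gamma_t(1+|\xi_{t+1}|)$. Thus $\E_t[D^2;B]\le C\gamma_t^2$ and $\E_t[|D|^p;B]\le Cq(s_t)$. Since $\mathbf 1_{B^c}\le\gamma_t|\xi_{t+1}|$, we also have $\E_t[D;B]\le-\gamma_t\varphi_t^T\nabla V(x_t)+C\gamma_t^2$. The event $B^c$ contributes at most $K^pq(s_t)$ to the drift. If $a>0$, then $\varphi_t^T\nabla V(x_t)\ge\delta_\epsilon>0$ by compactness. Therefore
\[
\E_t\Delta\psi_\epsilon(x_t)\le\gamma_ta^{p-2}(C\gamma_t-p\delta_\epsilon a)+Cq(s_t).
\]
The first term is positive only if $a<C\gamma_t/(p\delta_\epsilon)$. It is then at most $C_\epsilon\gamma_t^p$.
\end{proof}

\begin{lemma}\label{Lcrit}
Let $\Phi$ be nondecreasing and unbounded, and let $m$ be positive and nonincreasing. Let $X_t$ be a function of the state with $|X_t-\Phi(s_t)|\le C_1$. Suppose that on some $D_r$, $r\le1$,
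\[
|\Delta X_t|\le C_1,\qquad\E_t\Delta X_t\ge m(s_t)/C_1,\qquad\E_t(\Delta X_t)^2\le C_1m(s_t).
\]
Put $n_j=(1+\Phi(2^{j+1})-\Phi(2^j))/m(2^{j+1})$. If $\sum_jn_jq(2^j)<\infty$, then $\P(\CC)=1$.
\end{lemma}

\begin{proof}
Start the chain at $(x,s,y)\in D_r$, and let $\tau$ be its exit time from $D_r$. Choose $\theta>0$ with $\theta e^{\theta C_1}C_1^2\le1$. If $F'>0$ and $\log F'$ is $\theta$-Lipschitz, then on $D_r$
\begin{equation}\label{sub}
\E_t\Delta F(X_t)\ge F'(X_t)\,\E_t\bigl[\Delta X_t-\tfrac12\theta e^{\theta C_1}(\Delta X_t)^2\bigr]\ge\frac{F'(X_t)m(s_t)}{2C_1}.
\end{equation}
With $F(v)=-e^{-\theta v}$, optional stopping gives
\begin{equation}\label{down}
\P(s_t\le L\text{ for some }t\le\tau)\le Ce^{-\theta(\Phi(s)-\Phi(L))}.
\end{equation}

Next take $F'(v)=\min\{1,e^{-\theta(v-v_j)}\}$ with $v_j=\Phi(2^{j+1})+C_1$. When $s_t\in[2^j,2^{j+1})$, we have $F'(X_t)=1$ and
\[
\sup F-F(X_t)\le\Phi(2^{j+1})-\Phi(2^j)+2C_1+1/\theta .
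\]
Sum \eqref{sub} from the first visit to this interval until $\tau$. The mean number of visits before $\tau$ is then at most $Cn_j$ times the probability of a visit. By \eqref{down} and dominated convergence in $j$,
\begin{equation}\label{occ}
\E\sum_{t<\tau}q(s_t)\to0\qquad\text{as }s\to\infty,\text{ uniformly in }x,y .
\end{equation}

Let $2\epsilon=\inf_{|x|\ge r}V$. Then $\psi_\epsilon$ vanishes near $0$ and is at least $\epsilon^p$ outside the ball of radius $r$. If $\psi_\epsilon(x)=0$, Lemma \ref{Lpsi} gives
\[
\P(\tau<\infty,\ |x_\tau|>r)\le C_\epsilon\epsilon^{-p}\,\E\sum_{t<\tau}q(s_t).
\]
Together with \eqref{down} and \eqref{occ}, this shows that $\P(\tau=\infty)\ge1/2$ when $|x|$ is small and $s$ is large.

On $\{\tau=\infty\}$ we have $\sum q(s_t)<\infty$. By Lemma \ref{Lpsi} and Theorem \ref{RS}, $\psi_{1/i}(x_t)$ converges there for every integer $i\ge1$. The limit is $0$ by Lemma \ref{Lret}. So $V(x_t)\to0$, and $x_t\to0$ by \eqref{inf}.

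For the original process, Lemma \ref{Lret} now shows that $\P(\CC\mid\mathcal F_t)\ge1/2$ infinitely often. L\'evy's zero-one law gives $\P(\CC)=1$.
\end{proof}

\begin{lemma}\label{Lneg}
Almost surely on $\CC$, $\gamma_t\xi_{t+1}\to0$ and $s_t\to\infty$.

Suppose that a function $X_t$ of the state is bounded below, tends to infinity when $s_t$ does, and satisfies $\E_t\Delta X_t\le0$ on some $D_r$. Then $\P(\CC)=0$.
\end{lemma}

\begin{proof}
On $\CC$ we have $\gamma_t\xi_{t+1}=-\Delta x_t-\gamma_t\varphi_t\to0$. If $s_t\le L$ infinitely often, the conditional Borel--Cantelli lemma gives $\gamma_t|\xi_{t+1}|\ge\gamma(L)\Omega/2$ infinitely often. Hence $s_t\to\infty$ on $\CC$.

So on $\CC$ the state stays in $D_r$ from some time on, and $X_t\to\infty$. But for each $T$, the process $(X_t)_{t\ge T}$ stopped on leaving $D_r$ is a supermartingale bounded below, and has a finite limit.
\end{proof}

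\begin{proof}[Proof of Theorem \ref{T1}]
Let $X_t=s_t+k_t$. On $D_r$, by \eqref{freeze} and Fatou's lemma,
\begin{equation}\label{first}
\E_t\Delta X_t=\E_tU_{t+2}\ge E_0-o(1).
\end{equation}
Apply Lemma \ref{Lcrit} with $\Phi(s)=s$ and $m=1$. Its series converges by \eqref{stepcond}.

Now let $\gamma(s)\sim cs^{-\alpha}$. For $\beta>0$ and $p>\beta/\alpha$, a change of variable gives
\begin{equation}\label{moment}
\int_0^\infty s^{\beta-1}q(s)\,ds\le C\,\E\int_0^\infty s^{\beta-1}\min\{1,s^{-\alpha}|\xi|\}^p\,ds=C'\,\E|\xi|^{\beta/\alpha}.
\end{equation}
The case $\beta=1$ proves sufficiency. Conversely, Lemma \ref{Lneg} and $s_t\le s_1+t\bar u$ give $t^{-\alpha}\xi_t\to0$ on $\CC$. If $\E|\xi|^{1/\alpha}=\infty$, this has probability zero by the second Borel--Cantelli lemma.
\end{proof}

From here on B5 is assumed.

\begin{lemma}\label{Lreg}
The function $G$ is $C^2$, each $k(y,\cdot)$ is $C^2$, and $|\nabla_a^ik(y,a)|\le C(1+|y|)^i$ for $i=1,2$. Almost surely, $u$ is continuous at $-\xi_1^T\xi_2$, and $k$ and $\nabla_ak$ are continuous at $(\xi,0)$. In particular $G(0)=E_0$. Under B6, $G$ is $C^3$. If $E_0=0$, then $\sigma_*>0$.
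\end{lemma}

\begin{proof}
For smooth $u$, differentiate under the expectation. In the other case,
\[
k(y,a)=\int u(-y^Tz)f(z-a)\,dz,\qquad G(a)=\iint u(-y^Tz)f(y-a)f(z-a)\,dy\,dz .
\]
The map $a\mapsto f(\cdot-a)$ is $C^2$ into $L^1$ with bounded derivatives, and it is $C^3$ under B6. Also $u$ has countably many jumps, and $y^T\xi$ has no atoms for $y\ne0$. The regularity claims follow by dominated convergence.

Suppose $E_0=0$ and $\zeta_2=0$ almost surely. Conditioning on $\xi_2$ gives $2k(\xi_2,0)=b^T\xi_2$. Hence $u(-\xi_1^T\xi_2)=b^T(\xi_1+\xi_2)/2$ almost surely. By B1, with positive probability $\xi_1^T\xi_2<0$ and $b^T(\xi_1+\xi_2)\le0$. This contradicts B4.
\end{proof}

By Theorem \ref{Lyap} there are symmetric matrices $P$ and $A$, with $A$ positive definite, such that
\[
H^TP+PH=H^TQH,\qquad H^TA+AH=I .
\]
The equation for $\Sigma$ gives $\tr(PS)=\tr(QH\Sigma H^T)$. Choose smooth compactly supported functions $h$ and $W$ that equal $b^Tx+x^TPx$ and $x^TAx$, respectively, on the unit ball. The corrected counter is
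\begin{equation}\label{Y}
Y_t=\Lambda(s_t)+\gamma_tk_t-\ell\gamma_t^2w_t+h(x_t),\qquad
w_t=\E_t\bigl[\tfrac12U_{t+1}^2+U_{t+1}U_{t+2}\bigr].
\end{equation}
It is a function of the state, and $Y_t-\Lambda(s_t)$ is bounded. Put $\varrho_t=|x_t|+\gamma_t$.

\begin{lemma}\label{Ldrift}
Let $E_0=0$. On $D_r$,
\begin{align}
|\Delta Y_t|+|\Delta W(x_t)|&\le C\min\{1,\gamma_t(1+|\xi_{t+1}|)\},\label{d1}\\
\Delta Y_t/\gamma_t&=U_{t+1}-k_t+k_{t+1}-b^T\xi_{t+1}+O\bigl(\varrho_t(1+|\xi_{t+1}|)^2\bigr),\label{d2}\\
\E_t\Delta Y_t&=\mu\gamma_t^2+o(\gamma_t^2+\gamma_t|x_t|^2),\label{d3}\\
\E_t\Delta W(x_t)&=-\gamma_t|x_t|^2+\gamma_t^2\tr(AS)+o(\gamma_t^2+\gamma_t|x_t|^2).\label{d4}
\end{align}
\end{lemma}

\begin{proof}
Since $\gamma'=-(\ell+o(1))\gamma^2$,
\begin{equation}\label{taylor}
\Delta\gamma_t=-\ell\gamma_t^2U_{t+1}+o(\gamma_t^2),\qquad
\Delta\Lambda(s_t)=\gamma_tU_{t+1}-\tfrac12\ell\gamma_t^2U_{t+1}^2+o(\gamma_t^2).
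\end{equation}
With Taylor's formula for $h$ and $W$, this gives \eqref{d1} and \eqref{d2}. Using $\E_tU_{t+1}=k_t$ and $\E_t[U_{t+1}k_{t+1}]=\E_t[U_{t+1}U_{t+2}]$, it also gives
\begin{equation}\label{part1}
\E_t\Delta\bigl(Y_t-h(x_t)\bigr)=\gamma_t\E_tk_{t+1}-\ell\gamma_t^2\,\E_tw_{t+1}+o(\gamma_t^2).
\end{equation}
By \eqref{freeze}, Lemma \ref{Lreg} and bounded convergence,
\begin{equation}\label{part2}
\E_tw_{t+1}=\E_t\bigl[\tfrac12U_{t+2}^2+U_{t+2}U_{t+3}\bigr]=\tfrac12\sigma^2+o(1).
\end{equation}

Write $x=x_t$, $\gamma=\gamma_t$ and $y=\varphi(x)+\xi_{t+1}$. Then
\begin{equation}\label{Theta}
\E_tk_{t+1}=G(\varphi(x))+\gamma\,\E_t\Theta,\qquad
\Theta=\frac{k(y,\varphi(x-\gamma y))-k(y,\varphi(x))}{\gamma}.
\end{equation}
Fix $r_0$ such that $\varphi$ is $C^1$ on the closed ball of radius $2r_0$, and let $r\le r_0$. If $\gamma|y|\le r_0$, then $|\Theta|\le C(1+|y|)^2$ by Lemma \ref{Lreg}. Otherwise $|\Theta|\le2\bar u/\gamma\le2\bar u|y|/r_0$. As $(x,\gamma)\to0$, we have $\Theta\to-\nabla_ak(\xi_{t+1},0)^TH\xi_{t+1}$ almost surely. Dominated convergence and $G(0)=0$ give
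\begin{equation}\label{part3}
\E_tk_{t+1}=b^T\varphi(x)+x^TH^TQHx-\gamma\,\E[\nabla_ak(\xi,0)^TH\xi]+o(\gamma+|x|^2).
\end{equation}
The Hessian of $h$ is bounded and continuous, so dominated convergence also gives
\begin{align}
\E_t\Delta h(x_t)&=-\gamma(b+2Px)^T\varphi(x)+\gamma^2(\tr(PS)+o(1))\notag\\
&=-\gamma\bigl(b^T\varphi(x)+x^TH^TQHx\bigr)+\gamma^2\tr(QH\Sigma H^T)+o(\gamma^2+\gamma|x|^2).\label{part4}
\end{align}
Insert \eqref{part2} and \eqref{part3} in \eqref{part1} and add \eqref{part4}. The explicit terms in $x$ cancel, which leaves \eqref{d3}. The computation \eqref{part4} applied to $W$ gives \eqref{d4}.
\end{proof}

For $\eta>0$ put $Y_t^\pm=Y_t\pm\eta W(x_t)$, and let $C_0=1+\tr(AS)$. If $r=r(\eta)$ is small, then on $D_r$
\begin{equation}\label{pm}
\E_t\Delta Y_t^-\ge(\mu-C_0\eta)\gamma_t^2,\qquad
\E_t\Delta Y_t^+\le(\mu+C_0\eta)\gamma_t^2-\tfrac12\eta\gamma_t|x_t|^2 .
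\end{equation}

\begin{lemma}\label{Lgrow}
Let $E_0=0$, $\alpha<1$ and $\kappa>0$. Almost surely on $\CC$, $s_t^{1+\alpha}\sim(1+\alpha)c\kappa t$.
\end{lemma}

\begin{proof}
Here $\mu=\kappa$. Put $T_t=\sum_{i<t}\gamma_i^2$. Sum $\Delta Y_i^\pm-\E_i\Delta Y_i^\pm$ over the times $i<t$ spent in $D_r$. By \eqref{d1}, this gives martingales with brackets at most $CT_t$. They are $O(1)+o(T_t)$ as $t\to\infty$, by Theorem \ref{Mart}.

On $\CC$ the state is eventually in $D_r$, so \eqref{pm} gives
\[
|\Lambda(s_t)-\kappa T_t|\le C_0\eta T_t+O(1)+o(T_t).
\]
Since $\Lambda(s_t)\to\infty$ and $\eta$ is arbitrary, $T_t\to\infty$ and $\Lambda(s_t)\sim\kappa T_t$. Equivalently, $s_t\sim\hat s_t:=((1-\alpha)\kappa T_t/c)^{1/(1-\alpha)}$. As $\Delta T_t/T_t\to0$,
\[
\Delta(\hat s_t^{\,1+\alpha})\sim\frac{1+\alpha}{1-\alpha}\,\hat s_t^{\,1+\alpha}\,\frac{\gamma_t^2}{T_t}\to(1+\alpha)c\kappa .
\]
Summing over $t$ proves the lemma.
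\end{proof}

The last lemma of this section is needed only at the boundary $\mu=0$.

\begin{lemma}\label{Lfine}
Under B6, the error term in \eqref{d3} is $O\bigl(\varrho_t^{1/2}(\gamma_t^2+\gamma_t|x_t|^2)\bigr)$.
\end{lemma}

\begin{proof}
Keep the notation of the proof of Lemma \ref{Ldrift}, with $\varrho=\varrho_t$ and with $\varphi$ of class $C^2$ on the closed ball of radius $2r_0$. The errors in \eqref{taylor} and \eqref{part1} are now $O(\gamma^3)$. The error in the expansion of $G(\varphi(x))$ is $O(|x|^3)$. The error in \eqref{part4} is $O(\gamma|x|^3+\gamma^2|x|^2+\gamma^3)$, because $\E|\xi|^3<\infty$. It remains to show that $\E_t\Theta$ and $\E_tw_{t+1}$ are within $O(\varrho^{1/2})$ of their limits.

Put $j(y)=\nabla_ak(y,0)^THy$. The two bounds of Lemma \ref{Lreg} give
\[
|\nabla_ak(y,a)-\nabla_ak(y,0)|\le C(1+|y|)^{3/2}|a|^{1/2}.
\]
If $\gamma|y|\le r_0$, apply the mean value theorem in \eqref{Theta}. The intermediate point has norm at most $C\varrho(1+|y|)$. Also $(\varphi(x-\gamma y)-\varphi(x))/\gamma=-Hy+O(\varrho(1+|y|)^2)$. Hence
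\[
|\Theta+j(y)|\le C\varrho^{1/2}(1+|y|)^3 .
\]
If $\gamma|y|>r_0$, the same bound follows from $|\Theta|+|j(y)|\le C(1+|y|)^2$.

We must also replace $y$ by $\xi$ in $\E_tj(y)$. For smooth $u$ we have $|\nabla j(y)|\le C(1+|y|)^2$, so the cost is $O(|x|)$. In the density case $\nabla_ak$ is bounded, so $|j(y)|\le C|y|$. By the Cauchy--Schwarz inequality the cost is then at most $C\|f(\cdot-\varphi(x))-f\|_1^{1/2}=O(|x|^{1/2})$.

Finally, put $N=1+|\xi_{t+1}|+|\xi_{t+2}|+|\xi_{t+3}|$. Then $\min\{1,|\varphi_{t+i}|\}\le C\varrho N$ for $i=0,1,2$. This follows from \eqref{alg1} when $\varrho N$ is below a small constant, and is trivial otherwise. For smooth $u$, replacing $y_{t+i}$ by $\xi_{t+i}$ changes $U_{t+2}$ and $U_{t+3}$ by at most $C\varrho N^2$. In the density case, $y_{t+i+1}$ has conditional density $f(\cdot-\varphi_{t+i})$. So, given $\mathcal F_t$, the total variation distance between the laws of $(y_{t+1},y_{t+2},y_{t+3})$ and $(\xi_1,\xi_2,\xi_3)$ is at most $C\sum_{i=0}^2\E_t\min\{1,|\varphi_{t+i}|\}$. In both cases the error in \eqref{part2} is $O(\varrho)$.
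\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Take $\eta<\mu/C_0$. By \eqref{d1} and \eqref{pm}, Lemma \ref{Lcrit} applies with $X=Y^-$, $\Phi=\Lambda$ and $m=\gamma^2$. Here $n_j\le C2^{j(1+\alpha)}$, so its series converges if $\int s^\alpha q(s)\,ds<\infty$. Take $p>1+1/\alpha$. By \eqref{moment}, this integral is finite when $\E|\xi|^{1+1/\alpha}<\infty$.

If this moment is infinite, then $\alpha<1$. Lemmas \ref{Lneg} and \ref{Lgrow} give $t^{-\alpha/(1+\alpha)}\xi_t\to0$ on $\CC$. This has probability zero by the second Borel--Cantelli lemma.

(b) If $E_0=0$ and $\mu<0$, apply Lemma \ref{Lneg} to $Y^+$ with $\eta<|\mu|/C_0$. If $E_0<0$, apply it to $s_t+k_t$. By \eqref{freeze} and Lemma \ref{Lreg}, the drift $\E_tU_{t+2}$ of this process is $E_0+o(1)$.

(c) We have $\varrho_t^2\le C(\gamma_t+|x_t|^2)$. So Lemma \ref{Lfine} gives, on $D_r$,
\[
\E_t\Delta Y_t\le C(\gamma_t^{9/4}+\gamma_t|x_t|^{5/2}).
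\]
Let $W^*$ be a compactly supported $C^2$ function equal to $(x^TAx)^{5/4}$ near $0$. Its Hessian is $O(|x|^{1/2})$. By Taylor's formula and Young's inequality, for some $a>0$,
\[
\E_t\Delta W^*(x_t)\le-2a\gamma_t|x_t|^{5/2}+C\gamma_t^2(|x_t|^{1/2}+\gamma_t^{1/2})\le-a\gamma_t|x_t|^{5/2}+C\gamma_t^{9/4}.
\]
Hence, for suitable constants, $L_t=Y_t+C_2W^*(x_t)+C_3$ satisfies $L_t\ge1$ everywhere and $\E_t\Delta L_t\le C\gamma_t^{9/4}$ on $D_r$.

Put $v_t=\E_t\min\{1,(\Delta L_t/\gamma_t)^2\}$ and $g(s)=\gamma(s)^2/(4(1+\Lambda(s))^2)$. On $D_r$ the increments of $L_t$ are bounded and $L_t=(c+o(1))\log s_t$. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$,
\[
\E_t\Delta\log L_t\le g(s_t)(o(1)-v_t).
\]
Also $g(s_{t+1})=g(s_t)(1+o(1))$. Therefore $X_t=\log L_t-g(s_t)v_t$ satisfies
\[
\E_t\Delta X_t\le g(s_t)(o(1)-\E_tv_{t+1}).
\]
Formula \eqref{d2} holds for $L$ as well, because $\nabla W^*(0)=0$. With \eqref{freeze} and Lemma \ref{Lreg}, it gives $\E_tv_{t+1}=\E\min\{1,\zeta_2^2\}+o(1)$. This limit is positive because $\sigma_*>0$. So Lemma \ref{Lneg} applies to $X_t$.

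The last assertion of the theorem follows from (a)--(c) and Theorem \ref{T1}.
\end{proof}

\section{Proof of the limit laws}

We compare $x_t$ with a linear recursion, an idea taken from \cite{DJ} and also used in \cite{Cr}. In case (c) the step has no deterministic equivalent. We therefore freeze it on a short final window.

\begin{lemma}\label{Lclt}
Suppose $\P(\CC)=1$. Let $0<\beta<1$, $N=\lfloor t^{(1+\beta)/2}\rfloor$, $t'=t-N$ and $g=\gamma_{t'}$. Suppose that $\log(t^\beta g)$ is tight and that $\max_{t'\le i\le t}|\gamma_i/g-1|\to0$ in probability. Then, for each $v\in\R^n$,
\[
\E_{t'}\exp(\mathrm i\,v^Tx_t/\sqrt g)\to\exp(-v^T\Sigma v/2)\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\mathcal F_{t'}$, on the event $K^{-1}\le t^\beta g\le K$. The estimates below are uniform on this event. Put $\|x\|^2=x^TAx$. For some $a>0$ and all small $g$, we have $\|(I-gH)x\|\le(1-2ag)\|x\|$.

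Define $z_{t'}=0$ and $z_{i+1}=(I-gH)z_i-g\xi_{i+1}$. Then $\E_{t'}\|z_i\|^2\le Cg$, and
\[
z_t/\sqrt g=-\sqrt g\sum_{j=0}^{N-1}(I-gH)^j\xi_{t-j}.
\]
The coefficients tend to zero uniformly, and their squared norms have a bounded sum. So Lindeberg's condition holds. Since $gN\to\infty$, the covariance tends to $\int_0^\infty e^{-Hs}Se^{-H^Ts}ds=\Sigma$. Thus the conditional law of $z_t/\sqrt g$ tends to $\mathrm N(0,\Sigma)$.

Fix a small $\eta>0$, and choose $r\le1$ with $|\varphi(x)-Hx|\le\eta|x|$ for $|x|\le r$. Let $\nu$ be the first $i\ge t'$ with $|x_i|>r$ or $|\gamma_i/g-1|>\eta$. Then $\P(\nu\le t)\to0$. The difference $\delta_i=x_i-z_i$ satisfies
\[
\delta_{i+1}=(I-gH)\delta_i+(gHx_i-\gamma_i\varphi_i)-(\gamma_i-g)\xi_{i+1}.
\]
For $i<\nu$, the sum of the first two terms has norm at most $(1-ag)\|\delta_i\|+C\eta g\|z_i\|$. By convexity, its square is at most $(1-ag)\|\delta_i\|^2+C\eta^2g\|z_i\|^2$. The last term is centred given $\mathcal F_i$. So $e_i=\E_{t'}[\|\delta_i\|^2;\,i<\nu]$ satisfies
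\[
e_{i+1}\le(1-ag)e_i+C\eta^2g^2,\qquad e_{t'}\le C .
\]
Hence $e_t/g\le Cg^{-1}e^{-agN}+C\eta^2$, and the first term tends to $0$. As $\eta$ and $K$ are arbitrary, $\delta_t/\sqrt g\to0$ in probability.
\end{proof}

\begin{lemma}\label{Lchi}
In case (c) of Theorem \ref{T3}, $s_t^2/t\convdist\sigma_*^2\chi^2$. Moreover, if $N/t\to0$, then $\max_{t-N\le i\le t}|s_i^2-s_t^2|/t\to0$ in probability.
\end{lemma}

\begin{proof}
By Theorem \ref{T2} and Lemma \ref{Lneg}, $x_t\to0$ and $s_t\to\infty$ almost surely.

\emph{Step 1: increments.} Let $F$ be positive and continuous on $\R$, with $F(v)=(\Lambda^{-1}(v))^2$ for large $v$. Writing $s=\Lambda^{-1}(v)$, we have
\[
F'=\frac{2s}{\gamma(s)}\sim\frac2cF,\qquad
F''=\frac{2}{\gamma(s)^2}+\frac{2s\,(1/\gamma)'(s)}{\gamma(s)}\sim\frac4{c^2}F .
\]
Put $Z_i=F(Y_i)$. On $D_r$ we have $Y_i-\Lambda(s_i)=o(1)$. Hence $Z_i=s_i^2(1+o(1))$ and $\gamma_i^2Z_i=c^2+o(1)$. It suffices to prove the lemma with $Z_i$ in place of $s_i^2$.

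Let $B_i=\Delta Z_i-F'(Y_i)\Delta Y_i$ be the second order Taylor term. By Lemma \ref{Ldrift}, on $D_r$,
\begin{gather}
|\Delta Z_i|\le C\sqrt{Z_i}\,(1+|\xi_{i+1}|),\qquad|B_i|\le C(1+|\xi_{i+1}|)^2,\label{z1}\\
|\E_i[\Delta Z_i-B_i]-2c\mu|\le\omega(r)(1+|x_i|^2/\gamma_i),\label{z2}
\end{gather}
where $\omega(r)\to0$ as $r\to0$.

The law of $(\xi_i,\xi_{i+1})$ does not depend on $i$. So \eqref{d2} and Lemma \ref{Lreg} show that $\Delta Y_i/\gamma_i-\zeta_{i+1}\to0$ in probability. It follows that
\begin{equation}\label{z3}
B_i-2\zeta_{i+1}^2\to0,\qquad(\Delta Z_i)^2/Z_i-4\zeta_{i+1}^2\to0
\end{equation}
in probability. By \eqref{z1}, both limits also hold in $L^1$ after multiplication by the indicator that the state at time $i$ is in $D_r$.

\emph{Step 2: stopping.} Fix a small $r$ and large $T,K$. For a horizon $t>T$, let $\tau$ be the first $i\ge T$ at which the state is outside $D_r$ or $Z_i>Kt$. Put $I_i=\mathbf 1\{T\le i<\tau\}$. Let $\pi(r,T)$ be the probability that the state is outside $D_r$ at some time $i\ge T$. It tends to $0$ as $T\to\infty$.

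Take $\eta=1$ in \eqref{pm} and put $Z_i^+=F(Y_i^+)$. The ratio $Z_i^+/Z_i$ lies between two positive constants. On $D_r$, Taylor's formula gives $\E_i\Delta Z_i^+\le C-|x_i|^2/(C\gamma_i)$. Sum this from $T$ to $t\wedge\tau$, noting that $Z_T^+$ is bounded. With Markov's inequality we obtain
\begin{equation}\label{z4}
\limsup_{t\to\infty}\frac1t\,\E\sum_{i<t}I_i\frac{|x_i|^2}{\gamma_i}\le C,\qquad
\limsup_{t\to\infty}\P(\tau\le t)\le\pi(r,T)+\frac CK .
\end{equation}
The constant $C$ does not depend on $r,T,K$.

\emph{Step 3: the Laplace transform.} Fix $\lambda>0$. For $0\le a\le1$ and $z\ge0$, put
\[
\lambda_a=\frac{\lambda}{1+2\sigma_*^2\lambda(1-a)},\qquad
\Psi(a,z)=(\lambda_a/\lambda)^{d/2}e^{-\lambda_az},\qquad
J=2\partial_z\Psi+2z\,\partial_z^2\Psi .
\]
The functions $\Psi$ and $J$ are bounded, and so is each of their derivatives. Since $d\sigma_*^2=2c\mu+2\sigma_*^2$, differentiation gives
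\begin{equation}\label{pde}
\partial_a\Psi+2c\mu\,\partial_z\Psi+\sigma_*^2J=0 .
\end{equation}
Let a subscript $i$ denote evaluation at $(i/t,Z_i/t)$. Then
\[
\Delta\Psi_i=\frac{(\partial_a\Psi)_i}{t}+(\partial_z\Psi)_i\frac{\Delta Z_i}{t}+(\partial_z^2\Psi)_i\frac{(\Delta Z_i)^2}{2t^2}+R_i,
\]
where $|R_i|\le Ct^{-2}\bigl(1+|\Delta Z_i|+(\Delta Z_i)^2\min\{1,|\Delta Z_i|/t\}\bigr)$.

When $I_i=1$ we have $|\Delta Z_i|\le C\sqrt{Kt}\,(1+|\xi_{i+1}|)$. So $\sum_{i<t}\E I_i|R_i|\to0$ by dominated convergence. Combining \eqref{z2}--\eqref{pde}, we get
\[
\limsup_{t\to\infty}\Bigl|\E\Psi_{t\wedge\tau}-\E\Psi_T-\frac1t\sum_{T\le i<t}\E\bigl[I_iJ_i(\zeta_{i+1}^2-\sigma_*^2)\bigr]\Bigr|\le C\omega(r).
\]
If $I_iJ_i$ is replaced by $I_{i-1}J_{i-1}$, each term of the sum vanishes, because $\zeta_{i+1}$ is independent of $\mathcal F_{i-1}$. Since $\E_i\zeta_{i+1}^2\le C$, the replacement costs at most
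\[
\frac Ct\sum_{T\le i<t}\E|I_iJ_i-I_{i-1}J_{i-1}|\le\frac Ct\bigl(1+\sqrt{Kt}\bigr)\to0 .
\]
Also $\E\Psi_T\to\Psi(0,0)$. Therefore
\[
\limsup_{t\to\infty}\bigl|\E e^{-\lambda Z_t/t}-(1+2\sigma_*^2\lambda)^{-d/2}\bigr|\le C\omega(r)+\pi(r,T)+C/K .
\]
Let $K,T\to\infty$ and then $r\to0$. The limit $(1+2\sigma_*^2\lambda)^{-d/2}$ is the Laplace transform of $\sigma_*^2\chi^2$.

\emph{Step 4: the window.} On $[t-N,t]$, split $\sum I_i\Delta Z_i$ into its martingale and drift parts. By \eqref{z1} and Doob's inequality, the maximum of the martingale part has mean square at most $CKtN=o(t^2)$. By \eqref{z1}, \eqref{z2} and \eqref{z4}, the mean total variation of the drift part is at most $CN+C\omega(r)t$ for large $t$. Use the bound on $\P(\tau\le t)$ in \eqref{z4}, and take the limits in $K,T,r$ as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In all three cases $\P(\CC)=1$, by Theorems \ref{T1} and \ref{T2}.

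(a) Fix $\epsilon>0$. For all large $t$, $s_t-s_{t-1}=U_t$, and $U_t$ lies between the two values
\[
u\bigl(-\xi_t^T\xi_{t-1}\pm\epsilon(|\xi_t|+|\xi_{t-1}|+\epsilon)\bigr).
\]
Apply the strong law to even and odd $t$ separately, and let $\epsilon\to0$. By Lemma \ref{Lreg}, $s_t/t\to E_0$ almost surely. Now use Lemma \ref{Lclt} with $\beta=\alpha$.

(b) Use Lemma \ref{Lgrow}, and then Lemma \ref{Lclt} with $\beta=\alpha/(1+\alpha)$.

(c) Since $\sigma_*\chi>0$, Lemma \ref{Lchi} gives the hypotheses of Lemma \ref{Lclt} with $\beta=1/2$. It also gives $s_{t'}/\sqrt t\convdist\sigma_*\chi$, and $s_t/s_{t'}\to1$ in probability. As $s_{t'}$ is $\mathcal F_{t'}$-measurable, Lemma \ref{Lclt} shows that
\[
(s_{t'}/\sqrt t,\ x_t/\sqrt g)\convdist(\sigma_*\chi,\ \mathcal N)
\]
with independent components. Finally $gs_{t'}\to c$, and the continuous mapping theorem completes the proof.
\end{proof}

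\section{Some standard results}

\begin{theorem}[Lyapunov; see \cite{LT}, Chapters 12 and 13]\label{Lyap}
Let the eigenvalues of a real matrix $H$ have positive real parts. For symmetric $B$, the equation $HX+XH^T=B$ has the unique solution $X=\int_0^\infty e^{-Hs}Be^{-H^Ts}ds$. It is symmetric, and it is positive definite if $B$ is.
\end{theorem}

\begin{theorem}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $X_t,a_t\ge0$ be adapted, with $\E_tX_{t+1}\le X_t+a_t$. Then $X_t$ has a finite limit almost surely on $\{\sum a_t<\infty\}$.
\end{theorem}

\begin{theorem}[See \cite{Wi}, Chapters 12 and 14]\label{Mart}
The following hold almost surely.
\begin{enumerate}
\item (L\'evy's zero-one law.) If $B\in\mathcal F_\infty$, then $\P(B\mid\mathcal F_t)\to\mathbf 1_B$.
\item (Conditional Borel--Cantelli lemma.) Events $B_t\in\mathcal F_t$ occur infinitely often if and only if $\sum\P(B_{t+1}\mid\mathcal F_t)=\infty$.
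\item A square integrable martingale $M_t$ converges on $\{\langle M\rangle_\infty<\infty\}$. On the complement, $M_t/\langle M\rangle_t\to0$.
\end{enumerate}
\end{theorem}

\end{document}
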